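# A Sharp Feature Threshold for Retrieving Random Memories from Distributed Dense Associative Memory at Sublinear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed Dense Associative Memory of Hoover et al. stores $K$ patterns of dimension $D$ in $2Y$ trigonometric random-feature weights. Its error bound grows exponentially with the energy of the query. We show that this growth is a real barrier, and we locate the barrier to leading order.

Consider random memories and a query at distance $r$ from one of them, in a random direction. Let $K,D\to\infty$ with $Y$ polynomial in $D$, inverse temperature $\beta\ge32\log Y$, and $4<\beta r^2=O(\log K)$. We assume either exact weights and $K=o(D/\log D)$, or slowly vanishing weight noise and $Y=O(KD)$. Retrieval then has an explicit threshold $Y^*$, with $2Y^*\sim KD\,e^{\beta r^2-1}/(\beta r^2)^2$ for large $\beta r^2$. Below it, no dynamics with $o(D/\log^3D)$ layers reduces the squared error by more than about $2/\beta$, whatever it computes between layers. Above it, an orthogonalized descent brings the squared error below about $2/\beta$ in $O(\log(\beta r^2))$ layers. The depth restriction is nearly optimal: $D$ layers and exhaustive search remove the exponential factor.

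## 1 Introduction

A Dense Associative Memory stores patterns $\xi^1,\dots,\xi^K\in\mathbb R^D$ as low points of an energy landscape, and repairs a corrupted query by moving it downhill [2, 3]. A standard energy is

$$E(x)=-\frac1\beta\log\sum_{\mu=1}^K e^{-\beta\|x-\xi^\mu\|^2/2}.$$

Evaluating it requires the list of patterns. Hoover, Chau, Strobelt, Ram and Krotov [1] call this the **memory representation** (MrDAM). Their **distributed representation** (DrDAM) keeps only the sum of the patterns' random Fourier features [4].

Theorem 2 of [1] bounds the divergence between the two networks on a query $x$ by a multiple of $Ke^{\beta E(x)}\sqrt{D/Y}$. Keeping this quantity bounded takes $Y\gtrsim K^2De^{2\beta E(x)}$ features. The experiments in [1] show something that the bound does not explain: at large $\beta$, retrieval improves abruptly once $Y$ passes a threshold. That paper also leaves open what DrDAM can do with its own step sizes and number of layers. We therefore ask: *how many random features does retrieval need when the dynamics may be chosen freely?*

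**Contributions:**

- For random memories, in the regimes of §2.2, we determine the optimal retrieval error over all procedures of depth $o(D/\log^3D)$, and give an algorithm that attains it (Theorem 1).
- In these regimes we obtain the threshold in closed form, including its constant (Corollary 1). The factor $e^{2\beta E(x)}$ is necessary up to a factor quadratic in $\beta E(x)$, and the dependence on $K$ is linear.
- We prove that, for $\beta\ge32\log Y$, the exact phases of a random memory are indistinguishable from independent noise at depth $o(D/\log D)$ (Theorem 2). This lets us treat the actual crosstalk between memories.
- We show that the weights determine the memory far below the threshold when $\beta E(x)$ is large (Proposition 1).

Basins of attraction of MrDAM were computed by Lucibello and Mézard [5]. Zhang et al. [6] study finite-feature memories with uncorrupted queries. The DrDAM weights are also the sketch used in compressive clustering. There Byrne et al. [7] derive a message passing decoder by treating crosstalk as Gaussian, and evaluate it numerically.

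Our fixed-point equation is the state evolution that Bayesian approximate message passing [8, 9] predicts for independent Gaussian crosstalk. The closest lower bounds are those of Celentano, Montanari and Wu [10] and Montanari and Wu [11]. They prove message passing optimal among first-order methods with a constant number of Lipschitz iterations, for a fixed aspect ratio and noise independent of the matrix. We borrow Gaussian conditioning from [9] and orthogonalization from [11]. Related optimality results concern matrix–vector queries for PCA [12] and low-degree polynomials [13]. In DrDAM the aspect ratio $Y/D$ diverges, and the crosstalk is a deterministic function of the matrix and the memories.

Theorem 2 concerns a noiseless form of continuous LWE. The noisy problem is hard under lattice assumptions [14, 15], while lattice reduction solves the noiseless one from $D+1$ samples [16]. Our bound is an unconditional query bound. Its proof uses Gaussian sums over lattices in the manner of Banaszczyk [17].

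We know of no earlier proof of a threshold for retrieving corrupted queries in DrDAM.

## 2 Technical background

### 2.1 Layers as matrix–vector products

Let $\Omega\in\mathbb R^{Y\times D}$ have independent $N(0,1)$ entries. Pairing each cosine feature with its sine, the DrDAM weights are

$$T=\sum_{\mu=1}^K e^{i\sqrt\beta\,\Omega\xi^\mu}\in\mathbb C^Y .$$

Exponentials and the product $\circ$ act entrywise. The DrDAM energy is $-\beta^{-1}\log\hat Z$, where

$$\hat Z(x)=\frac1Y\sum_{\alpha=1}^Y\operatorname{Re}\big(T_\alpha e^{-i\sqrt\beta(\Omega x)_\alpha}\big),\qquad \nabla\hat Z(x)=\frac{\sqrt\beta}Y\,\Omega^\top\operatorname{Im}\big(T\circ e^{-i\sqrt\beta\,\Omega x}\big).$$

One layer of energy descent thus uses one product with $\Omega$ and one with $\Omega^\top$.

An **$L$-layer procedure** receives an input (here $T$ and the query), all scalar parameters, and an independent random seed. In each of $L$ rounds it chooses $v$ and receives $\Omega v$, then chooses $w$ and receives $\Omega^\top w$. Its choices and its output are arbitrary measurable functions of everything it has seen. This includes energy descent with any step sizes, momentum, injected noise, or nonlinear preprocessing of $T$.

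### 2.2 The retrieval task

Fix a query $x^{(0)}$ with $\|x^{(0)}\|\le1$ and a radius $r\le1/2$. The target $\xi^1$ is uniform on the sphere of radius $r$ around $x^{(0)}$. The other memories are $N(0,I/D)$. All memories and $\Omega$ are independent. Put

$$u_0=\beta r^2,\qquad \lambda=\frac{2Y}{KD}.$$

So $\lambda$ is the number of DrDAM weights per MrDAM weight. Limits are taken as $D\to\infty$, "w.h.p." means with probability tending to one, and $c,C$ denote positive constants. We assume:

**(A1)** $K\to\infty$, $\ \lambda\ge c$, $\ Y\le D^C$, $\ \beta\ge32\log Y$, and $c\le u_0\le C\log K$.

**(A2)** One of the following holds.

- (i) The weights are exact and $K=o(D/\log D)$.
- (ii) $\lambda\le C$, and each $T_\alpha$ carries independent circular complex Gaussian noise of variance $\sigma^2K$, where $\sigma\to0$ and $\sigma^2\min(K,\log\beta)\to\infty$.

A typical weight has size $\sqrt K$, so the noise in (ii) is a vanishing relative perturbation. That case allows $K$ to be any power of $D$.

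MrDAM solves this task in one layer. W.h.p. every other memory is at distance at least $0.9$ from the query, so a gradient step of size one lands within $o(\beta^{-1/2})$ of $\xi^1$. For the same reason $u_0=2\beta E(x^{(0)})+o(1)$. The errors below are therefore also divergences from MrDAM.

## 3 The Retrieval Threshold of DrDAM

Let $u_\star(\lambda)$ be the largest solution in $(0,u_0)$ of

$$\frac1u=\frac1{u_0}+\lambda e^{-u}.\tag{1}$$

The following procedure moves along the part of $\nabla\hat Z$ that is orthogonal to its earlier moves. The variable $\hat u$ estimates $\beta\|x-\xi^1\|^2$.

> **Algorithm 1: Orthogonalized descent.** Set $x\gets x^{(0)}$ and $\hat u\gets u_0$. While $\hat u>u_{\rm stop}$:
>
> 1. $\hat f\gets\operatorname{Im}(T\circ e^{-i\sqrt\beta\,\Omega x})$.
> 2. $w\gets$ the normalized component of $\hat f$ orthogonal to the earlier $w$'s. If this component is zero, take any unit vector orthogonal to them.
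> 3. $R\gets$ the component of $\Omega^\top w$ orthogonal to the earlier $R$'s.
> 4. $\hat u'\gets\hat u\min(1,D/\|R\|^2)$, $\quad x\gets x+\sqrt{(\hat u-\hat u')/\beta}\;R/\|R\|$, $\quad\hat u\gets\hat u'$.

**Theorem 1.** *Assume (A1) and (A2), and fix $\epsilon\in(0,1)$.*

*(a) If $Lu_0^2\log D=o(D)$, then the output $\hat x$ of any $L$-layer procedure satisfies, w.h.p.,*
$$\beta\|\hat x-\xi^1\|^2\ge u_\star\big((1+\epsilon)\lambda\big)-\epsilon .$$

*(b) Take $u_{\rm stop}=u_\star((1-\epsilon)\lambda)+\epsilon/2$. Then w.h.p. Algorithm 1 stops within $O_\epsilon(\log(2+u_0))$ layers, and its output satisfies*
$$\beta\|\hat x-\xi^1\|^2\le u_\star\big((1-\epsilon)\lambda\big)+\epsilon .$$

Under (A1), part (a) covers every $L=o(D/\log^3D)$. The function $u_\star$ is continuous when $u_0\le4$. When $u_0>4$ it jumps.

**Corollary 1.** *Assume (A1), (A2) and $u_0>4$. Define*
$$u_\pm=\frac{u_0\pm\sqrt{u_0^2-4u_0}}2,\qquad Y^*=\frac{KD}2\cdot\frac{e^{u_+}}{u_+^2}.$$
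*Then $u_-<2$ and $u_+>u_0-2$. For fixed $\delta,\epsilon>0$ the following hold w.h.p.*

- *If $Y\le(1-\delta)Y^*$, any procedure as in Theorem 1(a) has $\beta\|\hat x-\xi^1\|^2\ge u_+-\epsilon$.*
- *If $Y\ge(1+\delta)Y^*$, Algorithm 1 with a suitable $u_{\rm stop}$ has $\beta\|\hat x-\xi^1\|^2\le\min(u_-,e^2/\lambda)+\epsilon$.*

*As $u_0\to\infty$, we have $2Y^*\sim KD\,e^{u_0-1}/u_0^2$.*

A procedure might try to beat the threshold by learning the other memories and subtracting their crosstalk. With exact weights, the next result rules this out.

**Theorem 2.** *Let $D\le Y\le D^C$, $\beta\ge32\log Y$ and $L=o(D/\log D)$. Let $\xi\sim N(0,I/D)$ be independent of $\Omega$. For large $D$, no $L$-layer procedure distinguishes the input $\sqrt\beta\,\Omega\xi\bmod2\pi$ from an independent uniform vector in $[0,2\pi)^Y$ with advantage greater than $4Y^{-3}$.*

The depth restriction in Theorem 1(a) is needed, because $D$ layers suffice to read all of $\Omega$.

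**Proposition 1.** *Assume (A1), exact weights, and $\lambda/u_0\to\infty$. If $\hat x$ maximizes $\hat Z$ over the ball of radius $r$ around the query, then $\beta\|\hat x-\xi^1\|^2\to0$ in probability.*

All proofs are in Appendix B.

## 4 Evaluating the threshold

The following values come from Corollary 1. We ran no experiments.

| $\beta r^2$ | 5 | 6 | 10 | 20 |
|---|---|---|---|---|
| $2Y^*/(KD)$ | 2.85 | 5.07 | 90.6 | $4.7\times10^5$ |

**Observation 1: Thresholding needs a query of high energy.** The optimal error jumps exactly when $\beta r^2>4$, that is, when $\beta E(x^{(0)})$ exceeds $2$. This agrees qualitatively with §4.2 of [1], where the effect appears only at large $\beta$.

**Observation 2: The feature count must grow with $K$.** For fixed $u_0$ we have $u_\star(\lambda)\sim1/\lambda$ as $\lambda\to\infty$. At large fixed $\lambda$ the optimal error is thus about $\sqrt{KD/(2\beta Y)}$. This is consistent with the $K$-free Corollary 1 of [1], which follows the dynamics only for total time less than $1/(1+2K\beta e^{\beta/2})$.

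**Observation 3: At constant corruption the overhead is polynomial.** Take $K=\lceil\sqrt D\rceil$, $r=1/10$ and $\beta=100\log D$. MrDAM uses about $D^{3/2}$ weights, and exhaustive search succeeds with $Y=D^{3/2}\log^2D$. At depth $o(D/\log^3D)$ the threshold is $2Y^*\sim D^{5/2}/(e\log^2D)$.

## 5 Conclusion

Under (A1) and (A2), equation (1) describes the best retrieval that DrDAM allows at any depth $o(D/\log^3D)$. Changing the step sizes or the update rule cannot remove the exponential dependence on the query energy. Removing it requires different features or nearly linear depth.

## References

1. B. Hoover, D. H. Chau, H. Strobelt, P. Ram, D. Krotov. Dense Associative Memory through the lens of random features. NeurIPS 2024. arXiv:2410.24153.
2. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. PNAS, 1982.
3. D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. NeurIPS 2016.
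4. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
5. C. Lucibello, M. Mézard. The exponential capacity of dense associative memories. arXiv:2304.14964.
6. J. Zhang et al. A geometry-based capacity theory for finite-feature associative memory. arXiv:2610.09056.
7. E. Byrne, A. Chatalic, R. Gribonval, P. Schniter. Sketched clustering via hybrid approximate message passing. arXiv:1712.02849.
8. S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT 2011.
9. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011. (The conditioning technique is due to E. Bolthausen.)
10. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.
11. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
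12. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
13. D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
14. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. arXiv:2005.09595.
15. A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. arXiv:2204.02550.
16. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.
17. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann., 1993.
18. V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. Bernoulli, 2016.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

## A Limitations

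The results are asymptotic. They concern trigonometric features and the random memories of §2.2, which have bounded norm w.h.p. but do not lie in the cube used in [1]. With exact weights, Theorem 1 is proved only for $K=o(D/\log D)$. We do not claim that plain gradient descent attains the threshold, and we prove no lower bound at depth of order $D$ or more. The constant $32$ is not optimized.

## B Detailed Proofs and Discussions

### B.1 A normal form for procedures

We rewrite a procedure as $N=o(D)$ *steps*. These build subspaces $S_j=\operatorname{span}(v_1,\dots,v_j)\subset\mathbb R^D$ and $W_j=\operatorname{span}(w_1,\dots,w_j)\subset\mathbb R^Y$. Let $P_j$ and $Q_j$ project onto $S_j^\perp$ and $W_j^\perp$, and put $\Pi_j=I-Q_j$. There are two kinds of step.

- A **direct step** chooses a unit vector $v_j\perp S_{j-1}$, and sets $w_j=0$ and $\gamma_j=0$.
- A **transpose step** chooses a unit vector $w_j\perp W_{j-1}$. It receives $P_{j-1}\Omega^\top w_j=\gamma_jv_j$, where $\gamma_j>0$ and $\|v_j\|=1$.

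Either step then receives $y_j=Q_j\Omega v_j$. The *transcript* is the sequence $(\gamma_j,v_j,y_j)$. By induction,

$$\Omega^\top W_j\subset S_j,\qquad\Omega v_j=\gamma_jw_j+y_j,\qquad\Omega P_j=Q_j\Omega P_j .$$

So the transcript determines $\Omega$ on $S_j$ and $\Omega^\top$ on $W_j$, and two steps simulate one layer.

Suppose the input is independent of $\Omega$. Then Gaussian conditioning gives, conditionally on the past, $\gamma_j^2\sim\chi^2_{D-j+1}$ in a transpose step and an independent $y_j\sim N(0,Q_j)$. The block $Q_j\Omega P_j$ remains standard Gaussian.

Now let $\theta$ be uniform on the sphere of radius $\sqrt{u_0}$, independent of $\Omega$, and let $z=\Omega\theta$. Define

$$\theta_j=P_j\theta,\quad u_j=\|\theta_j\|^2,\quad a_j=\langle\theta,v_j\rangle,\quad\rho_j=\Omega\theta_j/u_j,\quad b_j=\langle w_j,\rho_{j-1}\rangle .$$

These satisfy

$$u_j=u_0-\sum_{l\le j}a_l^2,\qquad\rho_j=\frac1{u_j}Q_j\Big(z-\sum_{l\le j}a_ly_l\Big).\tag{2}$$

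**Lemma 1.** *Suppose the input is conditionally independent of $(\Omega,\theta)$ given $z$. Condition on $z$, the input, the seed, the first $j-1$ steps and $a_1,\dots,a_{j-1}$. Then step $j$ is generated as follows, with independent $\chi_j\sim\chi^2_{D-j}$ and $\nu_j\sim N(0,1)$.*

- *In a transpose step, $\gamma_j^2=b_j^2u_{j-1}+\chi_j$ and $a_j=b_ju_{j-1}/\gamma_j$. The vector $v_j$ is an independent uniform unit vector in $S_{j-1}^\perp$.*
- *In a direct step, $a_j=\nu_j\sqrt{u_{j-1}/(\nu_j^2+\chi_j)}$.*
- *Given these, $y_j\sim N\big(a_jQ_j\rho_{j-1},\,(u_j/u_{j-1})Q_j\big)$.*

*In particular,*
$$\frac1{u_j}-\frac1{u_{j-1}}=\frac{b_j^2}{\chi_j}\ \text{ (transpose step)},\qquad\frac1{u_j}-\frac1{u_{j-1}}=\frac{\nu_j^2}{u_{j-1}\chi_j}\ \text{ (direct step)}.\tag{3}$$

*Proof.* We maintain two properties of the conditional law.

1. It is invariant under $(\theta,\Omega)\mapsto(O\theta,\Omega O^\top)$ for orthogonal $O$ fixing $S_{j-1}$ pointwise.
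2. Given also $\theta$, we have $\Omega P_{j-1}=\rho_{j-1}\theta_{j-1}^\top+G$, where $G$ is a standard Gaussian map from $S_{j-1}^\perp\cap\theta^\perp$ to $W_{j-1}^\perp$.

Both hold initially. By the first, $\theta_{j-1}$ has a uniform direction, which gives the direct step.

In a transpose step, $\gamma_jv_j=b_j\theta_{j-1}+G^\top w_j$. This gives the formulas with $\chi_j=\|G^\top w_j\|^2$. The maps $O$ rotate $v_j$ and fix $(\gamma_j,a_j,y_j)$, so $v_j$ is uniform and independent of these.

Next, $y_j=a_jQ_j\rho_{j-1}+Q_jGv_j$. Here $Q_jG$ is independent of $G^\top w_j$, and the part of $v_j$ orthogonal to $\theta_{j-1}$ has squared norm $u_j/u_{j-1}$. This gives the law of $y_j$.

The new data are unchanged by every $O$ fixing $S_j$, and they involve $G$ only through $G^\top w_j$ and $Gv_j$. So both properties persist. Identity (3) follows from $u_j=u_{j-1}-a_j^2$. ∎

### B.2 Proof of Theorem 2

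Put $\vartheta=\sqrt\beta\,\xi$ and $z=\Omega\vartheta$, and let $N=2L$. We bound the total variation distance between the two laws of (input, seed, transcript).

**Smoothing.** It suffices to prove the bound, uniformly in $\varepsilon>0$, for the input $z+\varepsilon g\bmod2\pi$ with $g\sim N(0,I_Y)$.

To see this, fix an input, a seed and $\|\vartheta\|$. By Lemma 1 and (2), the transcript together with the $\nu_j$ has a conditional density given $z$, relative to a measure that does not depend on $z$. This density is continuous in $z$ wherever it is positive. By Scheffé's argument, the law of the transcript is continuous in $z$ in total variation.

As $\varepsilon\to0$, the law of $(\|\vartheta\|,z+\varepsilon g)$ tends to that of $(\|\vartheta\|,z)$ in total variation. Given $\|\vartheta\|$ and $z+\varepsilon g=z'$, the vector $z$ tends to $z'$ in probability. By dominated convergence, the smoothed law tends to the exact one in total variation.

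**The likelihood ratio.** From now on we work under the null law, with uniform input $\phi$. The smoothed law has density

$$\sum_{n\in\mathbb Z^Y}e^{-\varepsilon^2\|n\|^2/2}\,e^{i\langle n,\phi-\Omega\vartheta\rangle}\ \ge0$$

relative to it. Let $\Lambda$ be the conditional expectation of this density given the input, the seed, the transcript and $U=\|P_N\vartheta\|^2$. The distance is at most $\mathbb E(1-\Lambda)_+$.

Under this conditioning, $\Omega\vartheta$ is a centered Gaussian with covariance $\frac\beta D\sum_j(\Omega v_j)(\Omega v_j)^\top+UQ_N$. Hence

$$|\Lambda-1|\le\sum_{n\ne0}\exp\Big(-\frac\beta{2D}\sum_j\langle n,\Omega v_j\rangle^2-\frac U2\|Q_Nn\|^2\Big).$$

Let $\mathcal E_j$ be the event that $\gamma_l^2\ge D/2$ and $\|y_l\|\le2\sqrt Y$ for all transpose steps $l\le j$. Put $A=\beta/8$ and

$$p_j(n)=\sum_{\text{transpose }l\le j}\Big(\langle n,w_l\rangle+\frac{\langle n,y_l\rangle}{\gamma_l}\Big)^2,\qquad\Sigma_j=\sum_{n\ne0}e^{-2Ap_j(n)-A\|Q_jn\|^2}.$$

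The event $\mathcal E_N\cap\{U\ge\beta/2\}$ has probability at least $1-e^{-cD}$, and on it $|\Lambda-1|\le\Sigma_N$. So the distance is at most $e^{-cD}+\mathbb E[\Sigma_N1_{\mathcal E_N}]$. Since $e^{-A}\le Y^{-4}$, we have $\Sigma_0\le3Y^{-3}$.

Direct steps do not change $\Sigma_j$. For a transpose step, write $d=\langle n,w_j\rangle$ and $q=\|Q_jn\|$. We split the sum according to $q$.

**Terms with $Aq^2\le D/8$.** The step multiplies such a term by $\exp(Ad^2-2A(d+X)^2)$, where $X=\langle n,y_j\rangle/\gamma_j$. Given the past and $\gamma_j$ with $\gamma_j^2\ge D/2$, the variable $X$ is $N(0,s^2)$ with $4As^2\le1$. Therefore

$$\mathbb E\,e^{-2A(d+X)^2}=(1+4As^2)^{-1/2}e^{-2Ad^2/(1+4As^2)}\le e^{-Ad^2}.$$

These terms do not increase in expectation.

**Terms with $Aq^2>D/8$.** We have $p_j(n)+\|Q_jn\|^2=\|B_jn\|^2$, where $B_j=I+\sum_lw_ly_l^\top/\gamma_l$ and the sum runs over transpose steps $l\le j$. So these terms total at most

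$$e^{-D/16}\sum_ne^{-A\|B_jn\|^2/2}.$$

Because $y_l\perp W_l$, the matrix $B_j$ is the product of the shears $I+w_ly_l^\top/\gamma_l$, with later ones on the left. Each shear has at most one singular value below $1$. On $\mathcal E_j$ that value is at least $(1+\|y_l\|/\gamma_l)^{-1}\ge1/Y$.

For any lattice $\mathcal L$ and invertible $B$ with singular values $s_m$,

$$\sum_{x\in\mathcal L}e^{-\|Bx\|^2}\le\prod_m\max(1,s_m^{-1})\sum_{x\in\mathcal L}e^{-\|x\|^2}.$$

Indeed, replacing each $s_m$ by $\min(s_m,1)$ increases the left side. Poisson summation then gives the factor $1/|\det B|$ times a dual sum that is termwise at most the dual sum for $B=I$.

Apply this once per shear. Since $\sum_ne^{-A\|n\|^2/2}\le2$, these terms total at most $2Y^Ne^{-D/16}$ on $\mathcal E_j$.

Summing over the steps gives $\mathbb E[\Sigma_N1_{\mathcal E_N}]\le3Y^{-3}+2NY^Ne^{-D/16}$. As $N\log Y=o(D)$, the theorem follows. ∎

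### B.3 Replacing the crosstalk

In the **ideal model**, each vector $\sqrt\beta\,\Omega\xi^\mu$ with $\mu\ge2$ is replaced by an independent uniform vector of phases.

**Lemma 2.** *Assume (A1), (A2) and $L=o(D/\log D)$. The laws of $(\xi^1,\hat x)$ in the true and ideal models are $o(1)$ apart in total variation.*

*Proof.* We replace the memories one at a time. Note that $K\le Y$.

*Case (i).* Given the phases of one memory, a procedure can sample the others and compute their phases in fewer than $K$ layers. It can then form $T$ and run the given procedure. By Theorem 2 with $K+L$ layers, each replacement costs at most $4Y^{-3}$.

*Case (ii).* Put $s=\sigma^2K$, so $s\ge8$ eventually. It suffices to compare the joint laws of $\Omega$ and one memory's features plus the noise, since the other memories can be added afterwards.

Let $p(\cdot|\phi)$ be the density of $e^{i\phi}$ plus noise, and let $\bar p$ be its average over $\phi$. By rotation invariance,

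$$\Gamma(\phi-\phi')=\int\frac{p(t|\phi)\,p(t|\phi')}{\bar p(t)}\,dt$$

depends only on the difference. It is positive definite with mean one, so its Fourier coefficients are nonnegative and the constant one is $1$. By Jensen's inequality,

$$\Gamma(0)\le\max_\phi\int\frac{p(t|0)^2}{p(t|\phi)}\,dt\le e^{8/s}\le1+16/s.$$

For two independent copies of the memory, each phase difference is $N(0,2\beta V)$ with $V\sim\chi^2_D/D$. The chi-square divergence between the two laws is therefore at most

$$\mathbb E\exp\big(16Ys^{-1}e^{-\beta V}\big)-1.$$

Here $16Y/s$ is at most $2Y$, and it is also $o(D\log\beta)$. We split according to $V$.

- On $V\ge1/2$ the integrand is at most $\exp(2Y^{-15})$.
- The range $\beta^{-1/2}\le V<1/2$ has probability at most $e^{-cD}$, and the integrand is $e^{o(D)}$.
- The range $V<\beta^{-1/2}$ has probability at most $(e\beta^{-1/2})^{D/2}$, and the integrand is $e^{o(D\log\beta)}$.

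The divergence is $O(Y^{-15})$, so each replacement costs $O(Y^{-7})$. ∎

Sections B.4–B.6 use the ideal model, in coordinates $\sqrt\beta(x-x^{(0)})$. The target becomes the vector $\theta$ of Lemma 1. Apart from the weight noise, $T\circ e^{-i\sqrt\beta\,\Omega x^{(0)}}$ equals

$$t=e^{iz}+J.$$

Here $J$ is independent of $(\Omega,\theta)$, and its entries are independent sums of $K-1$ uniform unit complex numbers. We take $t$ as the input and put the weight noise into the seed. One direct step recovers $T$, and Algorithm 1 does not need this step.

### B.4 The information in one feature

Write $\kappa(u)=2e^{-u/2}/K$.

**Lemma 3.** *Fix $\underline u>0$. Let $u\ge\underline u$, let $\zeta\sim N(0,u)$ be independent of $J_1$, and put $\tau=e^{i\zeta}+J_1$ and $m(\tau)=\mathbb E[\zeta/u\mid\tau]$.*

*(a) Given $\tau$, the variable $\zeta/u$ has subgaussian norm at most $C(\underline u)$. In particular, $m$ is bounded.*

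*(b) $\mathbb E\big(m(\tau)-\kappa(u)\operatorname{Im}\tau\big)^2=o(e^{-u}/K)$ as $K\to\infty$, uniformly in $u$.*

*Proof.* The phase $\phi_1=\zeta\bmod2\pi$ has density $q_u(\phi)=\sum_{l\in\mathbb Z}e^{-l^2u/2}e^{il\phi}$ relative to the uniform law. This density is bounded above and away from zero, uniformly in $u\ge\underline u$. Part (a) follows from $\mathbb E[e^{\zeta^2/(4u)}\mid\phi_1]=\sqrt2\,q_{2u}(\phi_1)/q_u(\phi_1)$.

For (b), let $\mathbb E_\circ$ refer to $K$ independent uniform phases, and take all norms under this law. Put $\tau_l=\sum_\mu e^{il\phi_\mu}$, so that $\tau=\tau_1$. We have $\mathbb E[\zeta/u\mid\phi_1]=-q_u'(\phi_1)/q_u(\phi_1)$. Bayes' rule and exchangeability then give

$$m(\tau)=\frac1{\psi(\tau)}\cdot\frac2K\sum_{l\ge1}le^{-l^2u/2}\,\mathbb E_\circ[\operatorname{Im}\tau_l\mid\tau],\qquad\psi(\tau)=\mathbb E_\circ\Big[\frac1K\sum_\mu q_u(\phi_\mu)\Bigm|\tau\Big].$$

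The function $\psi$ is the density of the true law of $\tau$ relative to its law under $\mathbb E_\circ$. It is bounded above and away from zero, and $\|\psi-1\|_2=O(K^{-1/2})$. Thus $1/\psi\to1$ in $L^4$. Since $\|\tau\|_4=O(\sqrt K)$, the term $l=1$ equals $\kappa(u)\operatorname{Im}\tau$ up to an $L^2$ error $o(e^{-u/2}/\sqrt K)$.

For $l\ge2$ put $e_l=K^{-1/2}\|\mathbb E_\circ[\operatorname{Im}\tau_l\mid\tau]\|_2\le1$. By dominated convergence in $l$, it remains to show that $e_l\to0$ for each $l$.

We use Prokhorov's theorem (see [18]). It states that the central limit theorem for i.i.d. vectors with finite nonsingular covariance holds in total variation if some partial sum has an absolutely continuous component. The vector $(e^{i\phi},e^{il\phi})\in\mathbb R^4$ has covariance $I/2$. A sum of four copies has a density, because the curve is analytic and its tangents span $\mathbb R^4$.

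So $(\tau,\tau_l)/\sqrt K$ tends in total variation to a pair of independent Gaussians. By uniform integrability,

$$K^{-1/2}\big\|\mathbb E_\circ[\operatorname{Im}\tau_l\mid\tau]\big\|_1=\sup_{|g|\le1}K^{-1/2}\,\mathbb E_\circ[g(\tau)\operatorname{Im}\tau_l]\to0 .$$

The corresponding $L^4$ norms are bounded, so $e_l\to0$ by interpolation. ∎

### B.5 What transpose steps can extract

For $X\in\mathbb R^Y$ put $f(X)=\operatorname{Im}(t\circ e^{-iX})$. The entries of $t/\sqrt K$ are independent and uniformly subgaussian. Split the coordinates according to whether $|t_\alpha|^2\le MK$, and apply Bernstein's inequality to the rest. For every $\delta>0$ this gives an $M$ such that, with probability at least $1-e^{-cY}$,

$$\|f(X)-f(X')\|^2\le MK\|X-X'\|^2+\delta KY\quad\text{for all }X,X'.\tag{4}$$

So moving $X$ by $o(\sqrt Y)$ moves $f(X)$ by $o(\sqrt{KY})$. Define $\Delta(u)=\sqrt{\lambda De^{-u}}+\sqrt D/u_0$. By the definition of $\lambda$ and (A1),

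$$\kappa(u)^2KY/2=\lambda De^{-u},\qquad u_0\Delta(u)=o(\sqrt Y).\tag{5}$$

**Lemma 4.** *Fix $\underline u>0$ and suppose $Nu_0^2\log D=o(D)$. W.h.p., uniformly over $k<N$ with $u_k\ge\underline u$, the vector $X=\Omega(\theta-\theta_k)$ satisfies*

$$\Big\|\sum_{j\le k+1}b_jw_j-\kappa(u_k)\Pi_{k+1}f(X)\Big\|=o(\Delta(u_k)),\qquad\|f(X)\|^2=(1+o(1))\frac{KY}2.\tag{6}$$

*Proof.* We first replace the overlaps $a_j$ by constants, and then take a union bound over them.

**Step 1: a process with fixed overlaps.** Fix $k$ and a deterministic $\mathbf a\in\mathbb R^k$ with $u_0-\|\mathbf a\|^2\ge\underline u$. Define a law $\mathbb P_{\mathbf a}$ as follows.

- The pair $(z,t)$ and the seed keep their law.
- The quantities $u_j$, $\rho_j$ and $b_j$ are computed from $\mathbf a$ through (2).
- In a transpose step, $\gamma_j$ is uniform on $[0,3\sqrt Y]$ and $v_j$ is a uniform unit vector in $S_{j-1}^\perp$. Both use auxiliary randomness.
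- Each $y_j$ has the Gaussian law of Lemma 1.

We show that, for each fixed $\delta>0$, (6) holds for $X=\sum_{l\le k}a_ly_l$ with $\delta$ in place of $o(1)$, except with probability $\exp(-c_\delta D/u_0^2)$. Every $o(\cdot)$ in this step has that meaning, uniformly in $k$ and $\mathbf a$.

Take independent $g_1,\dots,g_k\sim N(0,I_Y)$ and define

$$h_j=a_j\bar\rho_{j-1}+\sqrt{u_j/u_{j-1}}\;g_j,\qquad\bar\rho_j=\frac1{u_j}\Big(z-\sum_{l\le j}a_lh_l\Big).$$

Setting $y_j=Q_jh_j$ realizes $\mathbb P_{\mathbf a}$, with $\rho_j=Q_j\bar\rho_j$ and $b_j=\langle w_j,\bar\rho_{j-1}\rangle$. Substitution gives

$$\bar\rho_j=\bar\rho_{j-1}-d_jg_j,\qquad d_j=\frac{a_j}{\sqrt{u_ju_{j-1}}},\qquad\sum_jd_j^2=\frac1{u_k}-\frac1{u_0}\le\frac1{\underline u}.$$

Put $H=\sum_{l\le k}a_lh_l$. Computing covariances inductively shows that the $h_l$ are independent standard Gaussians, and that $\zeta=z-H\sim N(0,u_kI)$ is independent of them.

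Let $\tau=t\circ e^{-iH}$. By rotation invariance of $J$, the pairs $(\zeta_\alpha,\tau_\alpha)$ are i.i.d. as in Lemma 3, and are independent of the $h_l$. Let $\mathbf m=(m(\tau_\alpha))_\alpha$. For a fixed unit vector $s\in\mathbb R^{k+1}$,

$$\sum_{j\le k+1}s_j\big(b_j-\langle w_j,\mathbf m\rangle\big)=\Big\langle\sum_js_jw_j,\ \bar\rho_k-\mathbf m\Big\rangle+\sum_{l\le k}d_l\Big\langle\sum_{j\le l}s_jw_j,\ g_l\Big\rangle .$$

Both terms on the right are subgaussian with bounded norm.

- For the first, condition on $t$, the $h_l$, the seed and the auxiliary randomness. This fixes all the $w_j$. The vector $\bar\rho_k-\mathbf m$ then has independent, centered, uniformly subgaussian entries by Lemma 3(a).
- The second is a martingale with conditionally Gaussian increments of variance at most $d_l^2$, because $w_1,\dots,w_l$ are chosen before $g_l$ is drawn.

A union bound over a net of $5^{N}$ vectors $s$ gives

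$$\Big\|\sum_{j\le k+1}b_jw_j-\Pi_{k+1}\mathbf m\Big\|+\big\|\Pi_{k+1}(\bar\rho_k-\mathbf m)\big\|=o(\sqrt D/u_0).\tag{7}$$

Write $\Delta=\Delta(u_k)$, and note that $f(H)=\operatorname{Im}\tau$. By Lemma 3, $\|\mathbf m-\kappa(u_k)f(H)\|^2$ is a sum of independent, bounded, nonnegative terms with total mean $o(\Delta^2)$. By Chernoff's bound it is at most $\delta\Delta^2$, except with probability $e^{-c\delta\Delta^2}$. Bernstein's inequality gives $\|f(H)\|^2=(1+o(1))KY/2$. Together with (7), this proves (6) with $H$ in place of $X$.

These estimates also show that $\|(b_j)_{j\le k+1}\|$ and $\|\Pi_{k+1}\bar\rho_k\|$ are $O(\Delta)$. Now

$$H-\sum_{l\le k}a_ly_l=\sum_{l\le k}a_l\Pi_lh_l=\sum_{j\le k}\langle w_j,\ u_{j-1}\bar\rho_{j-1}-u_k\bar\rho_k\rangle\,w_j .$$

This vector has norm $O(u_0\Delta)=o(\sqrt Y)$. The claim follows from (4) and (5).

**Step 2: return to the actual process.** Round each actual $a_j$ toward zero to a multiple of $Y^{-4}$, and call the result $\tilde{\mathbf a}$. It takes at most $(3\sqrt{u_0}\,Y^4)^k$ values.

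We work on the event $\|\Omega\|\le3\sqrt Y$, which holds w.h.p. If also $u_k\ge\underline u$, then for $j\le k$ we have $\gamma_j,\|y_j\|\le3\sqrt Y$ and $\|\rho_j\|\le3\sqrt{Y/\underline u}$. Under these bounds we compare the transition densities of Lemma 1 with those of $\mathbb P_{\tilde{\mathbf a}}$.

- The $\chi^2_{D-j}$ density is at most $1/2$. So the density of $\gamma_j$ is at most $3\sqrt Y$, which is $9Y$ times the uniform density.
- Up to powers of $\log Y$, rounding changes the mean of $y_j$ by $O(Y^{-5/2})$ and its variance parameter by $O(Y^{-3})$. The variance parameter is at least $\underline u/u_0$. So the log-density of $y_j$ changes by at most $Y^{-2+o(1)}$.

Let $\mathcal A_{\mathbf a}$ be the failure event of Step 1. It is determined by $z$, $t$, the seed and the first $k$ steps of the transcript. Write the probability below as an iterated integral using Lemma 1, substitute the two density bounds, and drop every indicator except that of $\mathcal A_{\mathbf a}$. The integrand no longer depends on the $\nu_j$, which integrate out. We obtain

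$$\mathbb P\big(\|\Omega\|\le3\sqrt Y,\ u_k\ge\underline u,\ \tilde{\mathbf a}=\mathbf a,\ \mathcal A_{\mathbf a}\big)\le2(9Y)^k\,\mathbb P_{\mathbf a}(\mathcal A_{\mathbf a}).$$

The sum over $\mathbf a$ and $k$ is at most $NY^{6N}\exp(-c_\delta D/u_0^2)=o(1)$.

Undoing the rounding changes the quantities in (6) negligibly. Finally, Lemma 1 gives $a_l\gamma_l=u_{l-1}b_l$. Hence

$$\Omega(\theta-\theta_k)=\sum_{l\le k}a_ly_l+\sum_{l\le k}u_{l-1}b_lw_l.$$

The last sum has norm $O(u_0\Delta)=o(\sqrt Y)$, so (4) completes the proof. ∎

### B.6 Proofs of Theorem 1 and Corollary 1

By Lemma 2 we may work in the ideal model. W.h.p. $|\chi_j/D-1|\le D^{-1/3}+N/D$ for all $j\le N$, and $\sum_j\nu_j^2=o(D/u_0^2)$.

**Proof of Theorem 1(a).** Add a final direct step that puts the output in $S_N$, so that $N\le2L+2$. The scaled squared error is then at least $u_N$.

Apply Lemma 4 with $\underline u=\epsilon/2$ and sum (3). Whenever $u_k\ge\epsilon/2$,

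$$\frac1{u_{k+1}}-\frac1{u_0}\le(1+o(1))\,\lambda e^{-u_k}+o(u_0^{-2}).\tag{8}$$

Let $\bar u=u_\star((1+\epsilon)\lambda)$. We may assume $\bar u>\epsilon$. Put $u'=\bar u-\epsilon/2$. By (1),

$$\frac1{u'}-\frac1{u_0}\ge(1+\epsilon)e^{-\epsilon/2}\lambda e^{-u'}+\frac\epsilon{2u_0^2}.$$

Since $(1+\epsilon)e^{-\epsilon/2}>1$, comparison with (8) shows that $u_k\ge u'$ implies $u_{k+1}\ge u'$ for large $D$. By induction, $u_N\ge u'$. ∎

**Proof of Theorem 1(b).** Let $\bar u=u_\star((1-\epsilon)\lambda)$. Because $\bar u$ is the largest root,

$$\frac1u-\frac1{u_0}<(1-\epsilon)\lambda e^{-u}\qquad\text{for }\bar u<u\le u_0.\tag{9}$$

If $u_0\le\bar u+\epsilon/2$, the algorithm stops at once and the claim holds. Otherwise (9) at $u=u_0-\epsilon/2$ gives $\lambda e^{-u_0}\ge c_\epsilon/u_0^2$. In particular, $\Delta(u)=O(\sqrt{\lambda De^{-u}})$ for $u\le u_0$.

Each iteration is one transpose step, with $R=\gamma_jv_j$. Cap the run at $N=\lceil C_\epsilon\log(2+u_0)\rceil$ steps, and apply Lemma 4 with $\underline u=\epsilon/4$.

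Lemma 1 gives $u_j/u_{j-1}=\chi_j/\gamma_j^2$, so $|\hat u_j-u_j|=O(u_0ND^{-1/3})$. Suppose inductively that $a_1,\dots,a_k>0$. Then $a_j=\sqrt{u_{j-1}-u_j}$, and the scaled iterate $x_k=\sum_{j\le k}\sqrt{\hat u_{j-1}-\hat u_j}\,v_j$ satisfies

$$\|x_k-(\theta-\theta_k)\|^2=O(u_0N^2D^{-1/3})=o(1).\tag{10}$$

If the algorithm stops here, its scaled squared error is $u_k+o(1)\le\bar u+\epsilon$.

If it continues, then $u_k>\bar u+\epsilon/4$. By (4), (10) and $\|\Omega\|\le3\sqrt Y$, its vector $\hat f$ is within $o(\sqrt{KY})$ of $f(\Omega(\theta-\theta_k))$. This includes the weight noise, whose norm is $O(\sigma\sqrt{KY})$. Since $\hat f\in W_{k+1}$, Lemma 4 gives

$$\Big\|\sum_{j\le k+1}b_jw_j-\kappa(u_k)\hat f\Big\|=o\big(\sqrt{\lambda De^{-u_k}}\big).\tag{11}$$

Put $s_k=1/u_k-1/u_0$. By (3), (5), (6) and (11), $s_{k+1}=(1+o(1))\lambda e^{-u_k}$. By (9), $s_k<(1-\epsilon)\lambda e^{-u_k}$. Therefore

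$$s_{k+1}\ge(1+\epsilon)s_k,\qquad b_{k+1}^2=\chi_{k+1}(s_{k+1}-s_k)\ge\tfrac\epsilon2\lambda De^{-u_k}.$$

As $\langle w_{k+1},\hat f\rangle\ge0$, estimate (11) forces $b_{k+1}>0$. Hence $a_{k+1}>0$, which closes the induction.

Finally, $s_1\ge c_\epsilon/(2u_0^2)$, while $s_k<4/\epsilon$ as long as the algorithm continues. So it stops before the cap if $C_\epsilon$ is large enough. ∎

**Proof of Corollary 1.** Equation (1) reads $F(u)=\lambda$, where

$$F(u)=e^u\Big(\frac1u-\frac1{u_0}\Big),\qquad F'(u)=-\frac{e^u(u^2-u_0u+u_0)}{u_0u^2}.$$

We have $F(0+)=\infty$ and $F(u_0)=0$. For $u_0\le4$, $F$ is strictly decreasing. For $u_0>4$, it increases exactly on $(u_-,u_+)$, and its local maximum is $F(u_+)=e^{u_+}/u_+^2$. The relations $u_-+u_+=u_-u_+=u_0$ give $u_-<2$, and $u_-\to1$ as $u_0\to\infty$.

If $\lambda<F(u_+)$, then $u_\star>u_+$. If $\lambda>F(u_+)$, then $u_\star<u_-<2$, and (1) gives $u_\star<e^2/\lambda$. Now apply Theorem 1 with a sufficiently small $\epsilon$. ∎

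### B.7 Proof of Proposition 1

We use the true model and condition on the memories. W.h.p. they are pairwise at distance at least $0.9$, and all but $\xi^1$ are that far from the query.

In scaled coordinates, $\hat Z(x)=Y^{-1}\sum_\alpha\operatorname{Re}(t_\alpha e^{-i\langle\omega_\alpha,x\rangle})$. Here the $\omega_\alpha$ are the rows of $\Omega$, and $t=T\circ e^{-i\sqrt\beta\,\Omega x^{(0)}}$. The pairs $(\omega_\alpha,t_\alpha)$ are i.i.d. Since $\beta\ge32\log Y$,

$$\mathbb E\hat Z(x)=e^{-\|x-\theta\|^2/2}+o(1)\quad\text{uniformly on }\|x\|^2\le u_0,\qquad\mathbb E|t_\alpha|^2\le2K.$$

Using $|t_\alpha|\le K$ on the exponentially rare event $\|\omega_\alpha\|^2>2D$, we also get $\mathbb E[|t_\alpha|^2\|\omega_\alpha\|^2]\le5KD$.

The map $s\mapsto\operatorname{Re}(t_\alpha(e^{-is}-1))$ is $|t_\alpha|$-Lipschitz and vanishes at zero. Let $\mathcal R=\hat Z-\mathbb E\hat Z$. Symmetrization and the contraction principle [19, Lemma 6.3 and Theorem 4.12] give, with independent uniform signs $\varepsilon_\alpha$,

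$$\mathbb E\sup_{\|x\|^2\le u_0}|\mathcal R(x)-\mathcal R(0)|\le\frac{4\sqrt{u_0}}Y\,\mathbb E\Big\|\sum_\alpha\varepsilon_\alpha|t_\alpha|\,\omega_\alpha\Big\|\le4\sqrt{\frac{10u_0}\lambda}=o(1).$$

The target lies in the ball, so $\hat Z(\hat x)\ge\hat Z(\theta)$. Hence $e^{-\|\hat x-\theta\|^2/2}\to1$ in probability. ∎
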